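# On the exact order of frequency instability of finite state machines in random environments

Claude

*Autonomous unpublished manuscript*

**Abstract:** A finite state machine with $2^k$ states is adapted to a sample of a binary Markov chain. From a second sample, of length $n$, it selects the bits that it predicts to be 0. Ratsaby proved that if at least $\omega n$ bits are selected, then their frequency of 1 is within $O(k2^{k/2}/(\omega\sqrt n))$ of its stationary value. General concentration inequalities lower the factor $k2^{k/2}$ to $\sqrt k$, which is best possible for arbitrary decision functions on these states.

We prove that for the adapted machine the deviation is, with confidence $1-\delta$,
$$O\left(\min\{\sqrt k,\ \ln(1/\Delta)\}\sqrt{\frac{\ln(2/\delta)}{\omega n}}\right),$$
where $\Delta>0$ is a margin that depends only on the environment. In every fixed environment the bound is therefore uniform in the complexity of the machine and in the length of the first sample. For a fixed $\omega$ we prove a lower bound of the same order in $k$, $\Delta$, $\delta$ and $n$.

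**Keywords and phrases:** Markov chain, subsequence selection, frequency instability, reject option, self-normalized inequality.

## 1. Introduction

A system that predicts a random binary sequence also selects a subsequence from it, namely the bits for which it predicts 0. The frequency instability of the system is the distance between the frequency of 1 in this subsequence and the corresponding probability. This paper determines how it depends on the complexity of the system.

We work in the model of Ratsaby [15]. The environment is a binary Markov chain. The system remembers the last $k$ bits, estimates its transition probabilities from a sample, and rejects at states where the estimate is inconclusive. For a fixed environment, Theorem 7.1 of [15] bounds the deviation by a quantity of order
$$\frac{k}{\omega}\sqrt{\frac{2^k+\ln(1/\delta)}{n}}. \tag{1.1}$$
Its proof combines a concentration bound of [9] with a union bound over decision functions. Earlier bounds that grow with the complexity appear in [12, 13], and a different predictor is studied in [14].

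Known inequalities already improve (1.1). The chain of $(k+1)$-bit windows has mixing time $O(k)$. Conditioning on the first sample and applying Corollary 2.11 of Paulin [11] therefore gives $O(\omega^{-1}\sqrt{k\ln(2/\delta)/n})$. Bernstein inequalities [8, 11] also take account of how rarely the system selects. However, no inequality that holds for all decision functions can remove the factor $\sqrt k$ (Remark 2).

We go below $\sqrt k$ by using the form of the adapted decision function. Roughly, the system selects at a state if 0 is the better prediction there and the state is probable enough. The log-probability of the current state is a moving sum, which over short times behaves like a random walk. Above a certain layer the system follows the Bayes rule, and below it the system selects nothing. Only the time spent inside the layer biases the output, and this time is of the order of the width of the layer times the square root of the number of selected bits. The width is logarithmic in the margin, and we show that this logarithm is necessary.

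Several tools are borrowed. The picture of clustered visits comes from [1], and exponential inequalities of the form (8.1) are studied in [5]. We use a hypercontractive Hölder inequality as in [4], the tilting method of [2], the extraction of a Bernoulli part [10], and the drift argument of [3]. The versions that we need are proved below.

Sections 2–5 define the environment, the system and the problem, and section 6 gives the mixing properties. Section 7 states the results, which are proved in sections 8 and 9. Four auxiliary lemmas are in the Appendix.

## 2. Preliminaries

The *environment* is a stationary binary Markov chain $\{X_t:t\in\mathbb Z\}$ of order $k^*\ge1$. Let $\mathbb S_k=\{0,1\}^k$ and
$$S_t=(X_{t-k+1},\dots,X_t),\qquad S^*_t=(X_{t-k^*+1},\dots,X_t).$$
These are the states of the system and of the environment, and their distributions are denoted by $\pi$ and $\pi^*$. The transition matrix of $S_t^*$ is $Q$. We write $q(x|s)$ for the probability that bit $x$ follows $s\in\mathbb S_{k^*}$, and $q(s):=q(1|s)$. As in [15], we assume $0<q(s)<1$.

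When $k\ge k^*$, functions on $\mathbb S_{k^*}$ and subsets of $\mathbb S_{k^*}$ are carried over to $\mathbb S_k$ through the last $k^*$ bits. Define
$$g(s):=\tfrac12-q(s),\qquad G:=\{s:g(s)>0\},\qquad \Delta:=\min_{s\in G}g(s),$$
with $\Delta:=1/2$ if $G$ is empty. We call $\Delta$ the *margin*. It is positive in every environment, including those in which some $q(s)$ equals $1/2$.

## 3. Adapting the system to the environment

The first sample is $X^{(m)}=\{X_{T+t}:-\max\{k,k^*\}<t\le m\}$. For $s\in\mathbb S_k$ let $N_s$ be the number of times $0\le t<m$ at which $S_{T+t}=s$, and let $\alpha_s=N_s/m$. If $N_s>0$, let $\hat p(s)$ be the fraction of these visits that are followed by a 1. (In [15] the visits are indexed by $1\le t\le m$. We count visits and transitions over the same times.)

## 4. Statement of the problem

The second sample is $X^{(n)}=\{X_{T'+t}:-\max\{k,k^*\}<t\le n\}$, where
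$$T'-\max\{k,k^*\}+1>T+m. \tag{4.1}$$
A system that decides 0 on a set $A\subseteq\mathbb S_k$ outputs every bit of $X^{(n)}$ that follows a state in $A$. Let $\beta_A:=\mathbb P(X_1=1\mid S_0\in A)$. The length of the output and, when $\nu>0$, its deviation are
$$\nu=\sum_{t=0}^{n-1}\mathbb I_A(S_{T'+t}),\qquad D=\frac1\nu\sum_{t=0}^{n-1}\mathbb I_A(S_{T'+t})\,(X_{T'+t+1}-\beta_A).$$
The problem is to find the order of $|D|$ when $A$ is learned from $X^{(m)}$.

## 5. Decision function

Given a threshold $\mathcal T$, the adapted system decides 1 at state $s$ if $\hat p(s)>\frac12+\mathcal T(\alpha_s)$. It decides 0 on the set
$$\hat A:=\{s:N_s>0,\ \hat p(s)<\tfrac12-\mathcal T(\alpha_s)\},$$
and it rejects at all other states. Theorem 7.1 and Corollary 7.1 of [15] use the thresholds
$$\mathcal T_0(\alpha)=\sqrt{\frac{3}{2\alpha m}\ln\frac{2^{k+3}}{\delta\alpha}},\qquad \mathcal T_1(\alpha)=\varrho\sqrt{\frac{32}{m\alpha^2}\ln\frac{2^{k+4}}{\delta\alpha}}.$$
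Here $\varrho$ is an upper bound on a mixing parameter $\rho$. We take $\varrho\ge1$, as the concentration lemma used in [15] requires.

We call $\mathcal T$ *admissible* if it is continuous on $(0,1]$, $\mathcal T\ge\mathcal T_0$, and $\sqrt\alpha\,\mathcal T(\alpha)$ is nonincreasing. Both $\mathcal T_0$ and $\mathcal T_1$ are admissible.

Extend $\mathcal T$ by $\mathcal T(\alpha)=\mathcal T(1)/\sqrt\alpha$ for $\alpha>1$, and let $a(\cdot)$ be its inverse function. With $L:=\ln(2^{k+3}/\delta)$, admissibility gives
$$a(g)\le a(g/x)\le x^2a(g)\quad(x\ge1),\qquad m\,a(1/2)\ge6L. \tag{5.1}$$

## 6. Mixing

Let $\mu>0$ be the smallest entry of $Q^{k^*}$. This is the constant $\mu_0$ of [15], and the parameter $\rho$ defined there satisfies $1/\mu\le2(\rho+1)$. Throughout, $c$ and $C$ are positive constants that depend only on $\mu$ and may change from line to line. Since $\mu\le2^{-k^*}$, we have $k^*\le C$.

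Given the past, every word of $k^*$ bits has probability in $[\mu,1]$, and every word of $u$ bits has probability at most $(1-\mu)^u\le e^{-\mu u}$. Hence every event $E$ determined by $X_1,X_2,\dots$ satisfies
$$\mu\,\mathbb P(E)\le\mathbb P(E\mid X_t,\ t\le0)\le\mu^{-1}\mathbb P(E). \tag{6.1}$$
By Doeblin's bound, if $E$ is determined by $X_j,X_{j+1},\dots$, then the ratio of the two probabilities is within $Ce^{-cj}$ of 1. In particular, for $f$ on $\mathbb S_{k^*}$ with mean zero, the Poisson equation $f=\chi-Q\chi$ has the solution $\chi=\sum_{j\ge0}Q^jf$, and $\|\chi\|_\infty\le C\|f\|_\infty$.

**Lemma 6.1.** *There is $p=p(\mu)\ge1$ with the following property. Let $k\ge k^*$ and divide time into consecutive blocks of length $\lceil k/4\rceil$. If $Y_j\ge0$ is a function of the states $S_t$ in the $j$th block, then*
$$\mathbb E\prod_jY_j\le\prod_j(\mathbb EY_j^p)^{1/p}.$$

*Proof.* Each $Y_j$ is a function of a word of $k+\lceil k/4\rceil-1$ consecutive bits. For a large constant $J$, the words whose indices lie in one residue class modulo $J$ form a stationary Markov chain whose transition density, relative to its stationary law, is within $1/2$ of 1. Let $\mathcal K$ be its transition operator.

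If $f$ has mean $x$ and standard deviation $y$, then $\mathcal Kf$ has mean $x$ and $|\mathcal Kf-x|\le y/2$. Thus
$$\|\mathcal Kf\|_4^4\le x^4+\tfrac32x^2y^2+\tfrac12|x|y^3+\tfrac1{16}y^4\le(x^2+y^2)^2=\|f\|_2^4.$$
It follows that $\|Y\mathcal Kf\|_2\le\|Y\|_4\|f\|_2$. Iterating bounds the expected product over one class by $\prod\|Y_j\|_4$. Hölder's inequality over the $J$ classes gives the lemma with $p=4J$. □

## 7. Results

Let
$$\kappa:=\min\{\sqrt k,\ \ln(1/\Delta)\}.$$

**Theorem 7.1.** *There is a constant $C$, depending only on $\mu$, such that the following holds. Let $m,n,k\ge1$, $0<\delta\le1$ and $0<\omega\le1$, and let the system use an admissible threshold. Then with probability at most $\delta$ its output satisfies both $\nu\ge\omega n$ and*
$$|D|>C\kappa\sqrt{\frac{\ln(2/\delta)}{\omega n}}. \tag{7.1}$$

Compared with (1.1), the factor $k2^{k/2}$ is replaced by a quantity that is bounded in $k$, and $1/\omega$ is replaced by $1/\sqrt\omega$. Since $\mathcal T_0$ may be used for every $k$, the system needs to know neither $k^*$ nor a bound on $\rho$. The condition on the length of the output can also be dropped.

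**Corollary 7.1.** *In the same setting, with probability at least $1-\delta$, either the output is empty or*
$$|D|\le C\kappa\sqrt{\frac{\ln(2/\delta)+\ln\ln(e\nu)}{\nu}}.$$

The next theorem shows that $\kappa$ is the correct factor for the system of [15].

**Theorem 7.2.** *There are absolute constants $c,\omega_0,\kappa_0>0$ such that the following holds whenever $\kappa\ge\kappa_0$ and $0<\delta\le1/4$. Consider the environment with $k^*=1$, $q(0)=1/4$ and $q(1)=1/2-\Delta$, which has $\mu=1/4$, $\rho=1$ and margin $\Delta$. Let the system use $\mathcal T_1$ with $\varrho=1$. Then there is an $m$ such that for all sufficiently large $n$,*
$$\mathbb P\left(\nu\ge\omega_0n,\ |D|>c\kappa\sqrt{\frac{\ln(2/\delta)}n}\right)>\delta.$$

Thus the worst-case instability grows like $\sqrt k$ until $k$ is of order $\ln^2(1/\Delta)$, and further complexity does not change its order.

*Remark 1.* We do not evaluate the constant $C$, so for small $k$ the explicit bound of [15] may be numerically smaller. The lower bound concerns a fixed value of $\omega$.

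## 8. Proof of Theorem 7.1

### 8.1. Summary of main steps

Until section 8.6 we assume $k\ge k^*$. For a nonempty $A\subseteq\mathbb S_k$ and $\varphi:\mathbb S_{k^*}\to[0,1]$, let $\varphi_A=\mathbb E[\varphi(S_0)\mid S_0\in A]$ and
$$V_\ell=\sum_{t=0}^{\ell-1}\mathbb I_A(S_t),\qquad F_\ell=\sum_{t=0}^{\ell-1}\mathbb I_A(S_t)(\varphi(S_t)-\varphi_A).$$
We omit the index $\ell$ when it is fixed. Note that $\mathbb EF=0$ and $|F|\le V$. We call $A$ *$B$-stable* if for all such $\varphi$ and all $1\le\ell\le\lceil k/4\rceil$,
$$\mathbb E\exp(\lambda F_\ell-B\lambda^2V_\ell)\le1\qquad(\lambda\in\mathbb R). \tag{8.1}$$
Lemma 6.1 then gives, for every $n$,
$$\mathbb E\exp(\lambda F_n-pB\lambda^2V_n)\le1\qquad(\lambda\in\mathbb R). \tag{8.2}$$

Suppose that $G$ is nonempty, so that $\sigma:=\max_s|g(s)|>0$. Let $H=-\mathbb E\ln q(X_1|S_0^*)$, $h=k-k^*$, and
$$\xi_t=\frac{\ln q(X_t|S^*_{t-1})+H}{\sigma},\qquad Z_j=\sum_{u=1}^j\xi_u,\qquad W_t=\sum_{t-h<u\le t}\xi_u.$$
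Then $\mathbb E\xi_t=0$, and $|\xi_t|\le2/\mu$ because $|\ln(2q(x|s))|\le\sigma/\mu$. The sum $W_t$ is a function $W(S_t)$ of the state, and
$$|\ln\pi(s)+hH-\sigma W(s)|\le\ln(1/\mu). \tag{8.3}$$

Fix a constant $p_0$ with $\sum_{u>p_0}e^{-\mu u}\le e^{-p}/2$. Let $\mathcal P\subseteq\mathbb S_k$ be the set of words that have a period at most $p_0$, so that $|\mathcal P|\le C$. We say that $A\subseteq G$ has *width* $w\ge1$ if, for some real $b$,
$$G\cap\{W>b+w\}\subseteq A\subseteq\{W>b\}\cup\mathcal P. \tag{8.4}$$
Inside the layer $b<W\le b+w$ the set $A$ may be any subset of $G$.

**Proposition 8.1.** *Every nonempty set is $Ck$-stable. Every nonempty set of width $w$ is $Cw^2$-stable.*

Section 8.2 proves stability when the visits to $A$ come in short clusters, and with it the first assertion. Section 8.3 bounds the width of $\hat A$. Sections 8.4 and 8.5 prove the second assertion, and section 8.6 combines these facts.

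### 8.2. Short clusters

**Lemma 8.1.** *Let $v,K\ge1$ and suppose that*
$$\mathbb P(S_0\in A,\ S_u\in A)\le Ke^{-u/v}\pi(A)\qquad(0\le u<\ell). \tag{8.5}$$
*Then, with $C_K$ depending only on $K$,*
$$\mathbb E[Ve^{V/(8v)}]\le C_K\mathbb EV,\qquad \mathbb P(V>0)\ge\frac{\mathbb EV}{C_Kv},$$
*and (8.1) holds with $B=C_Kv$.*

*Proof.* Fix $t<\ell$ and $x\ge4v$. If $V>x$, then more than $x/4$ visits occur at distance greater than $x/4$ from $t$. By stationarity and Markov's inequality,
$$\mathbb P(V>x\mid S_t\in A)\le\frac{8K}x\sum_{u>x/4}e^{-u/v}\le4Ke^{-x/(4v)}.$$
Hence $\mathbb E[e^{V/(8v)}\mid S_t\in A]\le K'$, where $K'\ge1$ depends only on $K$. Multiplying by $\pi(A)$ and summing over $t$ gives the first bound. It implies
$$\mathbb E[V^2e^{V/(16v)}]\le16K'v\,\mathbb EV,$$
and the second bound follows from $\mathbb P(V>0)\ge(\mathbb EV)^2/\mathbb EV^2$.

Let $B=32K'v$ and $Y=\lambda F-B\lambda^2V$. If $|\lambda|\ge1/B$, then $Y\le0$. Otherwise $|Y|\le2|\lambda|V\le V/(16v)$, and $e^Y\le1+Y+\frac12Y^2e^{|Y|}$ gives
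$$\mathbb Ee^Y\le1-B\lambda^2\mathbb EV+32K'v\lambda^2\mathbb EV=1.\qquad\square$$

Every set satisfies (8.5) with $v=\ell$ and $K=e$. This proves the first assertion of Proposition 8.1.

### 8.3. Bounding the width of the learned set

**Lemma 8.2.** *With probability at least $1-3\delta/4$ we have $\hat A\subseteq G$ and, for all $s\in\mathbb S_k$ in $G$,*
$$\pi(s)\ge Ca(g(s))\ \Rightarrow\ s\in\hat A,\qquad s\in\hat A\setminus\mathcal P\ \Rightarrow\ \pi(s)\ge ca(g(s)). \tag{8.6}$$
*On this event, $\hat A$ is empty or has width $C\ln(1/\Delta)/\sigma$.*

*Proof.* We first control the estimates, using dyadic ranges as in [15]. By the strong Markov property, the bits that follow successive visits to $s$ are i.i.d. with mean $q(s)$. Hoeffding's maximal inequality [7] says that the probability that one of their first $N$ centered partial sums exceeds $x$ in absolute value is at most $2e^{-2x^2/N}$. For $m2^{-j-1}<N\le m2^{-j}$ we have
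$$\tfrac56N\,\mathcal T(N/m)\ge\sqrt{m2^{-j-1}(L+j\ln2)}.$$
Summing $2^{1-j}e^{-L}$ over $j\ge0$ and over $s$ shows that, except with probability $\delta/2$,
$$|\hat p(s)-q(s)|\le\tfrac56\mathcal T(\alpha_s)\quad\text{whenever }N_s>0. \tag{8.7}$$

Next we control the counts. Let $V$ count the visits to $s$ in one block. The set $\{s\}$ satisfies (8.5) with $v=1/\mu$ and $K=1$, so $\mathbb P(V>0)\ge c\,\mathbb EV$ and hence $\mathbb Ee^{-V}\le e^{-c\mathbb EV}$.

A return to $s$ after $u<k$ steps requires $u$ to be a period of $s$, and has probability at most $e^{-\mu u}$. For $s\notin\mathcal P$ this gives $\mathbb P(V\ge j)\le(e^{-p}/2)^{j-1}\mathbb EV$, and therefore $\mathbb Ee^{pV}\le1+2e^p\mathbb EV$.

Lemma 6.1 now yields $\mathbb Ee^{-N_s/p}\le e^{-cm\pi(s)}$ for all $s$, and $\mathbb Ee^{N_s}\le e^{Cm\pi(s)}$ for $s\notin\mathcal P$. By Markov's inequality, except with probability $2^{k+1}e^{-L}=\delta/4$,
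$$N_s\ge cm\pi(s)-pL\ \text{ for all }s,\qquad N_s\le Cm\pi(s)+L\ \text{ for all }s\notin\mathcal P. \tag{8.8}$$

Assume (8.7) and (8.8). If $s\in\hat A$, then $g(s)>\mathcal T(\alpha_s)/6$, so $s\in G$ and $\alpha_s\ge a(g(s))/36$. Also $\mathcal T(\alpha_s)<1/2$, so $N_s>6L$. For $s\notin\mathcal P$, (8.8) then gives $\alpha_s\le C\pi(s)$, which proves the second implication.

If $\pi(s)\ge Ca(g(s))$ with $C$ large, then (5.1) and (8.8) give $\alpha_s>4a(g(s))$. Thus $\mathcal T(\alpha_s)<g(s)/2$, and $s\in\hat A$ by (8.7).

Finally, $a(1/2)\le a(g(s))\le a(1/2)/(4\Delta^2)$ on $G$. Together with (8.3) and (8.6), this gives the width. □

### 8.4. Comparison with a random walk

Let $A$ be nonempty and satisfy (8.4). Put $\theta_*=c_*/w$, where $c_*\le1/2$ is a sufficiently small constant. If $h<\theta_*^{-2}$, then $k\le Cw^2$ and the first assertion of Proposition 8.1 suffices. We may therefore assume $h\ge\theta_*^{-2}$. Then $h$ is larger than any constant needed below, $w\le\sqrt h$, and $\ell\le h/2$.

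We use the tilted chains $\mathbb P_\theta$ and the function $\Lambda$ of Lemma A.1. Under $\tilde{\mathbb P}_\theta$, let $(S^*_t)$ and $(S'_t)$ be independent stationary chains with laws $\mathbb P$ and $\mathbb P_\theta$. Let $Z_t$ and $Z'_t$ be their sums, and put $R_t=Z_t-Z_t'$. The two chains represent the bits that enter and the bits that leave the window, so $R_t$ represents $W_t-W_0$.

For $|\theta|\le1$ and every $\Psi\ge0$, with all paths indexed by $0\le t\le\ell$,
$$\mathbb E\,\Psi\big(\lfloor W_0\rfloor,(S^*_{t-h}),(S^*_t)\big)\le\frac{Ce^{h\Lambda(\theta)}}{\sqrt h}\sum_{z\in\mathbb Z}e^{-\theta z}\,\tilde{\mathbb E}_\theta\Psi\big(z,(S'_t),(S^*_t)\big). \tag{8.9}$$
To see this, fix $z$ and the two paths. Given the bits up to time 0, the probability of the entering path is at most $1/\mu$ times its stationary probability. Changing the law of the steps in $(-h,0]$ to $\mathbb P_\theta$ costs a factor at most $Ce^{h\Lambda(\theta)-\theta z}$. Given the leaving path, at least $h/2$ terms of $W_0$ remain, so by Lemma A.1(iii) the event $\lfloor W_0\rfloor=z$ has $\mathbb P_\theta$-probability at most $C/\sqrt h$.

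Suppose that $b+w=h\Lambda'(\theta)$ with $h^{-1/2}\le\theta\le1$. Lemma A.1(iv) bounds $\pi(A)$ from below, and (8.9) becomes
$$\mathbb E\Psi\le C\pi(A)e^{\theta w}\sum_z\theta e^{-\theta(z-b)}\,\tilde{\mathbb E}_\theta\Psi(z,\cdot,\cdot). \tag{8.10}$$

Let $\Gamma(\eta)=\Lambda(\eta)+\Lambda(\theta-\eta)-\Lambda(\theta)$. Up to constant factors, $e^{\eta R_t-t\Gamma(\eta)}$ is the likelihood ratio martingale of $\mathbb P_\eta\otimes\mathbb P_{\theta-\eta}$ with respect to $\tilde{\mathbb P}_\theta$. Lemma A.1(ii) gives
$$\Gamma(\theta/2)\le-c\theta^2,\qquad\Gamma(\theta)=0,\qquad\Gamma(2\theta)\le C\theta^2\ \text{ if }\theta\le\tfrac12. \tag{8.11}$$
Applying Chernoff's bound with $\eta=\theta/2$ in (8.10), we obtain for $u<\ell$
$$\mathbb P(W_0>b,\ W_u>b)\le C\pi(A)e^{\theta w}\sum_{z>b-1}\theta e^{-\theta(z-b)/2-c\theta^2u}\le C\pi(A)e^{\theta w-c\theta^2u}. \tag{8.12}$$

The periodic words contribute little. If $S_u\in\mathcal P$, there are at most $|\mathcal P|$ possibilities for the $u$ bits that follow $S_0$. If $S_0\in\mathcal P$, the same holds for the $u$ bits that precede $S_u$. By (6.1), for any level $b$,
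$$\mathbb P(S_0\in A,S_u\in A)\le\mathbb P(S_0\in A,\ W_0>b,\ W_u>b)+Ce^{-\mu u}\pi(A). \tag{8.13}$$

We distinguish three cases:

(a) $b+w>h\Lambda'(1)$,

(b) $h\Lambda'(\theta_*)<b+w\le h\Lambda'(1)$,

(c) $b+w\le h\Lambda'(\theta_*)$.

#### 8.4.1. Case (a)

Let $\epsilon_0=\Lambda'(1)/2\ge c$, and let $0<\epsilon\le\epsilon_0/2$ be fixed below. For $u<\ell$ put $j=h-u$ and $\Phi_j(x)=\mathbb P(Z_j>x)$. Since $h$ is large and $w\le\sqrt h$, we have $b-2\epsilon u\ge\epsilon_0j$.

Split $W_u$ into its $j$ terms up to time 0 and $Z_u$. Chernoff's bound for $Z_u$, given the past, yields
$$\mathbb P(S_0\in A,\ W_u>b)\le Ce^{-c\epsilon^2u}\pi(A)+\Phi_j(b-\epsilon u).$$
Suppose that $u\ge Cw/\epsilon^2$. Then $w\le\epsilon u$, and Lemma A.1(iv), used with $\Lambda'(\theta)=3\epsilon$, gives
$$\pi(A)\ge\Phi_j(b-2\epsilon u)\min_s\mathbb P(Z_u>3\epsilon u,\ S_u^*\in G\mid S_0^*=s)\ge\frac{c}{\sqrt u}e^{-C\epsilon^2u}\,\Phi_j(b-2\epsilon u).$$
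By Lemma A.2,
$$\Phi_j(b-\epsilon u)\le Ce^{-c\epsilon u}\Phi_j(b-2\epsilon u)\le C\sqrt u\,e^{-c\epsilon u+C\epsilon^2u}\pi(A).$$
These constants do not depend on $\epsilon$, so we can fix $\epsilon$ such that $C\epsilon^2\le c\epsilon/2$. The right side of (8.13) is then at most $Ce^{-cu}\pi(A)$ for $u\ge Cw$. For smaller $u$ we use the trivial bound $\pi(A)$. Thus (8.5) holds with $v=Cw$ and $K=C$, and Lemma 8.1 applies.

#### 8.4.2. Case (b)

Here $b+w=h\Lambda'(\theta)$ for some $\theta\in(c_*/w,1]$. For $u\ge Cw^2$ the exponent in (8.12) is at most $-cu/w^2$. By (8.13), condition (8.5) holds with $v=Cw^2$ and $K=C$, and Lemma 8.1 applies again.

### 8.5. Long clusters

In case (c) a cluster may have length of order $k$, and we need cancellation inside it. Let $\theta$ be the smallest number in $[h^{-1/2},\theta_*]$ with $h\Lambda'(\theta)\ge b+w$. Then $\theta w\le1$, and $h\Lambda'(\theta)=b+w$ unless $\theta=h^{-1/2}$. As $c_*$ is small, Lemma A.1(iv) gives
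$$\pi(A)\ge ce^{-\mu k/4},\qquad\text{and}\qquad\pi(A)\ge c\ \text{ if }\theta=h^{-1/2}. \tag{8.14}$$
Define
$$v=\min\{\ell,\theta^{-2}\},\qquad P_*=\frac{\mathbb EV}v=\pi(A)\max\{1,\theta^2\ell\},\qquad F^\circ=\sum_{t<\ell}\mathbb I_A(S_t)(\varphi(S_t)-\varphi_G).$$
Let $B=Kw^2$, where $K$ is a large constant. We will prove that
$$\mathbb P(V>0)\le CP_*,\qquad\mathbb E\big[e^{\lambda F^\circ-B\lambda^2V};V>0\big]\le CP_*\quad(|\lambda|\ge\theta/w). \tag{8.15}$$
For $|\lambda|>1/B$ the second bound follows from the first, so we consider $\theta/w\le|\lambda|\le1/B$.

#### 8.5.1. Reduction to the walk

Let $R^z_t=z-b+R_t$, and let $C_1$ bound the absolute value of its steps. Define
$$\tau_z=\min\{t\ge0:R_t^z>-1\},\qquad I_t=\mathbb I\{R_t^z>w\},\qquad J_t=\mathbb I\{-1<R_t^z\le w+C_1\},$$
and put $U^+=\sum_{t<\ell}I_t$ and $U^0=\sum_{t<\ell}J_t$. For the original chain these quantities are evaluated at $z=\lfloor W_0\rfloor$ and $R_t=W_t-W_0$.

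The block visits $\mathcal P$ with probability at most $Cke^{-\mu k}$, and $e^{\lambda F^\circ}\le e^{\mu k/4}$ if $K$ is large. By (8.14), this event contributes at most $CP_*$ to each bound in (8.15).

Outside this event, (8.4) gives
$$I_t\,\mathbb I_G(S_t)\le\mathbb I_A(S_t)\le I_t\,\mathbb I_G(S_t)+J_t.$$
Hence $V>0$ implies $\tau_z<\ell$. Since $\pi^*(G)\ge\mu$, we also have
$$e^{\lambda F^\circ-B\lambda^2V}\le Y_z:=\exp\Big(\lambda\sum_{t<\ell}I_tf(S^*_t)+|\lambda|U^0-\mu B\lambda^2U^+\Big),$$
where $f=\mathbb I_G\cdot(\varphi-\varphi_G)-B\lambda(\mathbb I_G-\pi^*(G))$. This function has mean zero and $|f|\le2$.

#### 8.5.2. Bounding the contribution of a cluster

We work with the transition probabilities of $\tilde{\mathbb P}_{\theta}$ or $\tilde{\mathbb P}_{-\theta}$, from any initial states and any initial position. Write $f=\chi-Q\chi$. Then
$$\sum_{t<\ell}I_tf(S_t^*)=M+\sum_{t<\ell}I_t\big(\chi(S^*_t)-\chi(S^*_{t+1})\big),\qquad M=\sum_{t<\ell}I_t\big(\chi(S^*_{t+1})-Q\chi(S^*_t)\big).$$
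The sum that is added to $M$ telescopes over each run of times with $I_t=1$. Each run begins at time 0 or at a time with $J_t=1$, so this sum is at most $C(1+U^0)$ in absolute value.

The martingale $M$ has increments bounded by $CI_t$, so Hoeffding's lemma gives $\tilde{\mathbb E}e^{2\lambda M-C\lambda^2U^+}\le1$. By the Cauchy–Schwarz inequality,
$$(\tilde{\mathbb E}Y_z)^2\le C\,\tilde{\mathbb E}\exp\big(C|\lambda|U^0-(2\mu B-C)\lambda^2U^+\big).$$
Apply Lemma A.3 with $\zeta=C'w|\lambda|$, where $C'\ge1$ is chosen to cover the coefficient of $U^0$. We have $\theta\le\zeta\le C'/(Kw)$. For $K$ large the lemma applies, and $(2\mu B-C)\lambda^2$ exceeds its coefficient of $U^+$. Thus $\tilde{\mathbb E}Y_z\le C$.

This bound holds for every length of time, and $I_t=J_t=0$ before $\tau_z$. The strong Markov property therefore gives
$$\tilde{\mathbb E}_{\pm\theta}[1+Y_z;\ \tau_z<\ell]\le C\,\tilde{\mathbb P}_{\pm\theta}(\tau_z<\ell). \tag{8.16}$$

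#### 8.5.3. Summing over the initial position

To obtain (8.15) it remains to show that $\mathbb E[1+Y_z;\tau_z<\ell]\le CP_*$ for the original chain.

If $\theta=h^{-1/2}$, use (8.9) with $\theta$ for $z\ge0$ and with $-\theta$ for $z<0$. Since $h\Lambda(\pm\theta)\le C$, (8.16) gives the bound $C\sum_z\theta e^{-\theta|z|}\le C$. This is at most $CP_*$ by (8.14).

Otherwise (8.10) is available. Put $x=b-1-z$. The maximal inequality for nonnegative martingales and (8.11) give
$$\tilde{\mathbb P}_\theta(\tau_z<\ell)\le C\min\{1,\ e^{-\theta x},\ e^{-2\theta x+C\theta^2\ell}\}.$$
Use the three bounds on the ranges $x<0$, $0\le x\le C\theta\ell$ and $x>C\theta\ell$, respectively. Then
$$\sum_z\theta e^{-\theta(z-b)}\,\tilde{\mathbb P}_\theta(\tau_z<\ell)\le C(1+\theta^2\ell).$$
With (8.10) and (8.16), this proves (8.15).

Condition (8.5) holds with $Cv$ in place of $v$ and a constant prefactor. This is trivial if $v=\ell$. Otherwise $\theta>h^{-1/2}$, and it follows from (8.12) and (8.13). Lemma 8.1, the inequality $e^x\le1+xe^x$ and (8.15) now give
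$$cP_*\le\mathbb P(V>0)\le CP_*,\qquad\mathbb E[e^{cV/v};V>0]\le CP_*.$$
So, conditionally on $V>0$, the pair $(F^\circ/(w\sqrt v),\,V/v)$ satisfies the hypotheses of Lemma A.4 with a constant that depends only on $\mu$. We have $F=F^\circ-(\mathbb EF^\circ/\mathbb EV)V$, and $F=0$ when $V=0$. Hence (8.1) holds with $B=Cw^2$, and Proposition 8.1 is proved. □

### 8.6. Combining

Fix a nonempty set $A$. If $k\ge k^*$, assume that it has the width $w=C\ln(1/\Delta)/\sigma$ of Lemma 8.2. If $k<k^*$, let it be arbitrary and regard it as a subset of $\mathbb S_{k^*}$. After shifting time by $T'$,
$$\nu D=\sum_{t<n}\mathbb I_A(S_t)(X_{t+1}-q(S_t^*))+\sum_{t<n}\mathbb I_A(S_t)(q(S^*_t)-\beta_A). \tag{8.17}$$
The first sum is a martingale $M$ with $\mathbb Ee^{\lambda M-\lambda^2\nu/8}\le1$.

The second sum is $F_n$ for $\varphi=q$, so it satisfies (8.2) with $B=C\max\{k,k^*\}$. When $k\ge k^*$ we have $A\subseteq G$, and the sum also equals $-\sigma F_n$ for $\varphi=\max\{g,0\}/\sigma$. It then satisfies (8.2) with $B=C\sigma^2w^2=C\ln^2(1/\Delta)$.

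Since $k^*\le C$ and $\kappa\ge\ln2$, the Cauchy–Schwarz inequality gives in all cases
$$\mathbb E\exp(\lambda\nu D-B_0\lambda^2\nu)\le1,\qquad B_0=C\kappa^2.$$
Taking $\lambda=\pm\epsilon/(2B_0)$, we obtain for $x>0$
$$\mathbb P(\nu\ge x,\ |D|>\epsilon)\le2e^{-\epsilon^2x/(4B_0)}. \tag{8.18}$$

Now condition on $X^{(m)}$, which fixes $\hat A$. Except with probability $3\delta/4$, this set is empty or of the kind just considered. By (4.1) and (6.1), conditioning multiplies the bound (8.18) by at most $1/\mu$. With $x=\omega n$ and $\epsilon^2=4B_0\ln(8/(\mu\delta))/x$, the conditional probability is at most $\delta/4$. This proves Theorem 7.1.

For Corollary 7.1, apply (8.18) with $x=2^j$ for every $j\ge0$, allowing conditional probability $\delta/(4(j+1)(j+2))$ for each. Then take $j=\lfloor\log_2\nu\rfloor$. □

## 9. Proof of Theorem 7.2

Here $\mu=\sigma=1/4$ and $G=\{0,1\}$, so all constants are absolute. Taking $\kappa_0$ large makes both $k$ and $w:=\ln(1/\Delta)$ large. In particular $\Delta\le1/8$.

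### 9.1. Choosing the length of the first sample

Let $\alpha_0=e^{-hH}$ and
$$m=\left\lceil\frac{32}{\alpha_0^2\Delta^2}\ln\frac{2^{k+4}}{\delta\alpha_0}\right\rceil.$$
Then $\Delta/2\le\mathcal T_1(\alpha_0)\le\Delta$, so $\alpha_0/4\le a(\Delta)\le\alpha_0$. Since $\alpha^2\mathcal T_1(\alpha)$ is increasing, we also have $a(1/4)\le2\sqrt\Delta\,\alpha_0$.

By (8.3) and (8.6), there is a constant $C_2$ such that, with probability at least $1-\delta$, the set $A=\hat A$ has these properties:

- it contains all states with $W>C_2$, and all states with last bit 0 and $W>-w$;
- each of its states with last bit 1 lies in $\mathcal P$ or has $W\ge-C_2$.

### 9.2. Bounding the variance from below

Fix such an $A$. Let $A_0$ consist of its states with last bit 0 and $W<0$, and let $\mathcal E=\{|W|\le C_2\}\cup\mathcal P$. Outside $\mathcal E$ we have $\mathbb I_A=\mathbb I\{W>0\}+\mathbb I_{A_0}$. Lemma A.1(iii) with $\theta=0$, together with $\pi(\mathcal P)\le Ce^{-\mu k}$, gives
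$$\pi(\mathcal E)\le\frac C{\sqrt k},\qquad\mathbb E[|W_0|;S_0\in\mathcal E]\le C,\qquad\pi(A_0)\ge\frac{c\kappa}{\sqrt k},\qquad\mathbb EW_0^+\ge c\sqrt k.$$
It also gives $\pi(A)\ge2\omega_0$ for an absolute constant $\omega_0>0$.

Let $\bar q=\mathbb Eq(X_0)$, so that $\bar q-1/4\ge1/32$. The second eigenvalue of $Q$ is $1/4-\Delta$, hence $|\mathbb E[q(X_0)\mid X_t,\ t\le-j]-\bar q|\le4^{-j}$. Put $W^{(j)}=\sum_{-h<u\le-j}\xi_u$. Telescoping gives, for any function $\psi$,
$$|\mathrm{Cov}(q(X_0),\psi(W_0))|\le\sum_{j=0}^{h-1}4^{-j}\,\mathbb E|\psi(W^{(j)})-\psi(W^{(j+1)})|.$$
For $\psi(x)=x^+$ the right side is at most $C$. For $\psi(x)=\mathbb I\{x>0\}$ it is at most $C\sum_j4^{-j}(h-j)^{-1/2}\le C/\sqrt k$. The latter bound gives
$$\pi(A)(\bar q-\beta_A)=\mathbb E[\mathbb I_A(S_0)(\bar q-q(X_0))]\ge\frac{\pi(A_0)}{32}-\frac C{\sqrt k}\ge\frac{c\kappa}{\sqrt k}.$$

Let $f=\mathbb I_A\cdot(q-\beta_A)$. On $A_0$ we have $q=1/4\le\beta_A$ and $W<0$, so $fW\ge0$ there. Therefore
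$$\mathbb E[f(S_0)W_0]\ge\mathbb E[(q(X_0)-\beta_A)W_0^+]-C\ge(\bar q-\beta_A)\,\mathbb EW_0^+-C\ge c\kappa.$$
The covariances of $f(S_0)$ with $\xi_u$, for $u$ outside $(-h,0]$, decay geometrically with the distance from this interval. Hence
$$\lim_{n\to\infty}\frac1n\mathrm{Cov}\Big(\sum_{t<n}f(S_t),\,Z_n\Big)=\sum_{u\in\mathbb Z}\mathrm{Cov}(f(S_0),\xi_u)\ge c\kappa-C.$$
Since $\mathrm{Var}\,Z_n\le Cn$, the Cauchy–Schwarz inequality shows that the second sum in (8.17) has variance at least $c\kappa^2n$ for large $n$. The first sum has variance at most $n/4$. Thus $\nu D/\sqrt n$ has limiting standard deviation at least $c_1\kappa$, for an absolute constant $c_1>0$.

### 9.3. Combining

For a finite irreducible chain, the law of large numbers and the central limit theorem for additive functionals hold from every initial state. There are finitely many sets $A$ and initial states, and $\nu\le n$. So for $x>0$ and a standard normal variable $\mathsf N$,
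$$\liminf_{n\to\infty}\mathbb P\big(\nu\ge\omega_0n,\ |D|>c_1\kappa x/\sqrt n\big)\ge(1-\delta)\,\mathbb P(|\mathsf N|>x)\ge\tfrac38e^{-x^2}.$$
For $x^2=\frac18\ln(2/\delta)$ the right side is $\frac38(\delta/2)^{1/8}$, which exceeds $\delta$ when $\delta\le1/4$. □

*Remark 2.* In the single environment with $\Delta=1/8$, let $A$ consist of the states that end in 0 or have $W>0$. This set has the two properties of section 9.1 with $w=\sqrt k$. Sections 9.2 and 9.3 then apply with $\sqrt k$ in place of $\kappa$, and give deviations of order $\sqrt{k/n}$. So Theorem 7.1 fails for arbitrary decision functions, even for those that agree with the Bayes rule wherever they do not reject.

## Appendix

We use the notation of section 8.1 and assume that $G$ is nonempty. For $|\theta|\le1$ let $Q_\theta(s,s')=Q(s,s')e^{\theta\xi(s,s')}$, where $\xi(s,s')$ is the value of $\xi_t$ on the transition from $s$ to $s'$. Let $e^{\Lambda(\theta)}$ and $r_\theta$ be its Perron eigenvalue and right eigenvector (see [6], section 3.1). Let $\mathbb P_\theta$ be the law of the stationary chain with transition probabilities
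$$Q_\theta(s,s')\,r_\theta(s')\big/\big(e^{\Lambda(\theta)}r_\theta(s)\big).$$
We use the standard identities $\Lambda'(\theta)=\mathbb E_\theta\xi_1$ and $\Lambda''(\theta)=\lim_j\mathrm{Var}_\theta(Z_j)/j$.

**Lemma A.1.** *Under $\mathbb P_\theta$ each bit has conditional probability at least $c$ given the past. The following hold both in stationarity and from any fixed $S^*_0$.*

*(i) On paths of $j$ steps, $d\mathbb P/d\mathbb P_\theta$ lies between $c$ and $C$ times $e^{j\Lambda(\theta)-\theta Z_j}$.*

*(ii) $\Lambda(0)=\Lambda'(0)=0$ and $c\le\Lambda''\le C$. For $j\ge C$, $cj\le\mathrm{Var}_\theta Z_j\le Cj$.*

*(iii) For all $x$ and $j\ge1$, $\mathbb P_\theta(x\le Z_j\le x+1)\le C/\sqrt j$. There is a constant $C_0$ such that, for $j\ge C$, $|x-j\Lambda'(\theta)|\le\sqrt j$ and every $s$,*
$$\mathbb P_\theta(x<Z_j\le x+C_0,\ S^*_j=s)\ge c/\sqrt j.$$

*(iv) For $j\ge C$ and $j^{-1/2}\le\theta\le1$,*
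$$\mathbb P(Z_j>j\Lambda'(\theta),\ S_j^*\in G)\ge\frac{c\,e^{j(\Lambda(\theta)-\theta\Lambda'(\theta))}}{\theta\sqrt j}\ge\frac{c\,e^{-C\theta^2j}}{\theta\sqrt j}.$$

*Proof.* All entries of $Q_\theta^{k^*}$ lie in $[c,C]$, so the entries of $r_\theta$ are within a constant factor of each other. This gives the first claim and (i). The mixing bounds of section 6 then apply to $\mathbb P_\theta$, and give $\mathrm{Var}_\theta Z_j\le Cj$ and $|\mathbb E_\theta Z_j-j\Lambda'(\theta)|\le C$.

Choose a state $s_1$ and a bit $y$ with $q(y|s_1)=\frac12+\sigma$, and let $\bar y=1-y$. Then $q(y|s_1)\ge e^{4\sigma}q(\bar y|s_1)$. Summing over continuations shows that, for some word $s_2$ of $k^*$ bits, the word $s_1ys_2$ is at least $e^{4\sigma}$ times as probable as $s_1\bar ys_2$ under $\mathbb P$. Replacing the second word by the first therefore increases $Z_j$ by a fixed amount $\gamma\in[4,C]$.

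Divide the bits $X_1,\dots,X_j$ into groups of length $2k^*+1$, and call a group *free* if it is one of these two words. The number $N$ of free groups dominates a binomial variable with $\lfloor j/(2k^*+1)\rfloor$ trials and success probability $c$.

Condition on everything except the middle bits of the free groups. Under $\mathbb P_\theta$ these bits are then i.i.d., with parameter in $[c,1-c]$. Thus $Z_j$ is its conditional mean $Y$ plus $\gamma$ times a centered binomial variable with $N$ trials. This gives $\mathrm{Var}_\theta Z_j\ge c\,\mathbb E_\theta N$, and hence (ii). It also gives the upper bound in (iii), since binomial atoms are at most $C/\sqrt{N+1}$ and $\mathbb E_\theta(N+1)^{-1/2}\le C/\sqrt j$.

For $j\ge C$, Chebyshev's inequality shows that, with probability at least $1/2$, both $N\ge cj$ and $|Y-j\Lambda'(\theta)|\le C\sqrt j$. By Stirling's formula, every binomial atom within $C\sqrt j$ of the mean then has mass at least $c/\sqrt j$. So each half-open interval of length $\gamma$ within $C\sqrt j$ of $j\Lambda'(\theta)$ has probability at least $c/\sqrt j$. Apply this to $Z_{j-k^*}$ and then prescribe the last $k^*$ bits. This costs a constant factor and changes the sum by at most $C$, which proves the lower bound in (iii).

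For (iv), the interval $(j\Lambda'(\theta),\,j\Lambda'(\theta)+1/\theta+C_0]$ contains at least $1/(C_0\theta)$ disjoint intervals to which (iii) applies. Sum their probabilities and use (i). The last inequality follows from (ii). □

The next lemma holds up to the largest possible value of $Z_j$. Its proof applies the drift argument of [3] to a resampling step.

**Lemma A.2.** *Let $\epsilon_0=\Lambda'(1)/2$ and $\Phi_j(x)=\mathbb P(Z_j>x)$. For $j\ge C$, $x\ge\epsilon_0j$ and $x'\ge0$,*
$$\Phi_j(x+x')\le Ce^{-cx'}\Phi_j(x).$$

*Proof.* Choose $i$ uniformly from $\{1,\dots,j-r+1\}$, and redraw $X_i,\dots,X_{i+r-1}$ from their conditional law given all other bits. This preserves the law of the chain. The resulting change $\Theta$ in $Z_j$ satisfies $|\Theta|\le d:=Cr$.

By (6.1), the law used for redrawing has density at most $\mu^{-2}$ with respect to the law given only the past. The new value of $\xi_i+\dots+\xi_{i+r-1}$ therefore has conditional mean at most $C\sqrt r$. At most $k^*$ further terms change. Averaging over $i$ gives
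$$\mathbb E[\Theta\mid X]\le C\sqrt r-\frac{rZ_j-Cr^2}{j-r+1}.$$
Take $r$ to be a large constant and then $j$ large. The right side is at most $-1$ whenever $Z_j\ge\epsilon_0j$.

The variable $(Z_j+\Theta-x-d)^+-(Z_j-x-d)^+$ has mean zero. It equals $\Theta$ if $Z_j>x+2d$, vanishes if $Z_j\le x$, and is at most $d$ otherwise. Thus
$$\Phi_j(x+2d)\le d\,\big(\Phi_j(x)-\Phi_j(x+2d)\big),$$
that is, $\Phi_j(x+2d)\le\frac d{d+1}\Phi_j(x)$. Iterating proves the lemma. □

The following lemma compares the time spent in the layer with the time spent above it.

**Lemma A.3.** *Let $U^0$ and $U^+$ be as in section 8.5.1, with $w\ge1$. Let the two chains have the transition probabilities of $\tilde{\mathbb P}_\vartheta$, with any initial states, initial position and length $\ell$. If $\zeta>0$ and $|\vartheta|\le\zeta\le c/w$, then*
$$\tilde{\mathbb E}\exp\big(c\zeta U^0/w-C\zeta^2U^+\big)\le2.$$

*Proof.* By the Poisson equation, adding a bounded function of the two current states to $R_t^z$ gives a process $\bar R_t$ whose increments have conditional mean $-\Lambda'(\vartheta)$. By Lemma A.1(ii) there is a constant $r$ such that, given the past, $\Theta=\bar R_{t+r}-\bar R_t$ satisfies
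$$|\Theta|\le C,\qquad\tilde{\mathbb E}\Theta^2\ge1,\qquad|\tilde{\mathbb E}\Theta|\le C\zeta.$$
For small $\zeta$ it follows that $\tilde{\mathbb E}\Theta^+=(\tilde{\mathbb E}|\Theta|+\tilde{\mathbb E}\Theta)/2\ge c$, and hence $\tilde{\mathbb E}(\Theta^+)^2\ge c$.

Choose $w'=Cw$ so large that $|\Theta|\le w'$ and the following two implications hold. If $J_t=1$ for some $ir\le t<(i+1)r$, then $|\bar R_{ir}|\le w'$. If $\bar R_{ir}>w'$, then $I_{ir}=1$. We may assume $\zeta w'\le1/9$.

Let $\psi$ be the continuously differentiable function that equals 2 on $(-\infty,-w']$ and has
$$\psi''=-\zeta/w'\ \text{ on }(-w',2w'),\qquad\psi''=9\zeta^2\ \text{ on }\big(2w',\,2w'+1/(3\zeta)\big),$$
and is constant thereafter. Then $1\le\psi\le2$ and $|\psi'|\le3\zeta$. Taylor's formula gives
$$\tilde{\mathbb E}\psi(x+\Theta)-\psi(x)\le\begin{cases}0,&x<-w',\\ C\zeta^2-\dfrac{\zeta}{2w'}\tilde{\mathbb E}(\Theta^+)^2\le-\dfrac{c\zeta}w,&|x|\le w',\\ C\zeta^2,&x>w'.\end{cases}$$
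The middle line uses that $\psi$ is concave on $(-\infty,2w']$ and that $\zeta w$ is small. Consequently
$$\psi(\bar R_{ir})\exp\sum_{j<i}\Big(\frac{c\zeta}w\mathbb I\{|\bar R_{jr}|\le w'\}-C\zeta^2\mathbb I\{\bar R_{jr}>w'\}\Big)$$
is a supermartingale. At $i=\lceil\ell/r\rceil$ the first indicators sum to at least $U^0/r$, and the second to at most $U^+$. Since $1\le\psi\le2$, the lemma follows. □

The last lemma replaces a constant on the right side by 1. This is what allows the bounds for arbitrarily many blocks to be multiplied in (8.2).

**Lemma A.4.** *Let $K\ge1$, and let the random variables $F^\circ$ and $V\ge0$ satisfy*
$$\mathbb EV\ge1/K,\qquad\mathbb Ee^{V/K}\le K,\qquad\mathbb Ee^{\lambda F^\circ-K\lambda^2V}\le K\quad(|\lambda|\ge1).$$
*Put $F=F^\circ-(\mathbb EF^\circ/\mathbb EV)V$. Then $\mathbb Ee^{\lambda F-K'\lambda^2V}\le1$ for all real $\lambda$, where $K'$ depends only on $K$.*

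*Proof.* In this proof constants depend only on $K$. Jensen's inequality and the hypothesis at $\lambda=\pm1$ give
$$\mathbb Ee^{\lambda F^\circ-K|\lambda|V}\le K\qquad(|\lambda|\le1). \tag{A.1}$$
By the Cauchy–Schwarz inequality, $\mathbb Ee^{\lambda F^\circ}\le K$ for $|\lambda|\le1/(2K^2)$. Hence $|\mathbb EF^\circ/\mathbb EV|\le C$ and $\mathbb Ee^{c|F|}\le C$. Since $\mathbb EF=0$, there is a constant $\lambda_0>0$ such that $\mathbb Ee^{\lambda F}\le e^{C\lambda^2}$ for $|\lambda|\le\lambda_0$.

For $|\lambda|>\lambda_0$ we use the hypothesis or (A.1), together with $|\lambda|\le\lambda^2/\lambda_0$. Combining the two ranges gives constants $K_1,K_2$ such that
$$\mathbb Ee^{\lambda F-K_1\lambda^2V}\le e^{K_2\min\{\lambda^2,1\}}\qquad(\lambda\in\mathbb R).$$

The Paley–Zygmund inequality gives $\mathbb P(V\ge1/(2K))\ge c$, so $\mathbb Ee^{-uV}\le e^{-c\min\{u,1\}}$ for $u\ge0$. Hölder's inequality with exponents $r\ge2$ and $r/(r-1)\le2$ now yields
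$$\mathbb Ee^{\lambda F-(K_1r+r^2)\lambda^2V}\le\exp\Big(\Big(\frac{K_2}r-\frac c2\Big)\min\{r^2\lambda^2,1\}\Big).$$
The right side is at most 1 for $r=\max\{2,2K_2/c\}$. □
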